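# Error Amplification in Byzantine-Resilient Distributed Observers for Oscillatory LTI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear time-invariant (LTI) system with an orthogonal system matrix. Estimates of its state are relayed through an acyclic network in which every uninformed node has $r\ge 2f+1$ parents, up to $f\ge1$ of them Byzantine. We ask whether the adversaries can magnify small errors at the informed nodes by a factor that grows with the network. For memoryless, time-invariant, translation-equivariant filters, which may otherwise be arbitrary and tailored to each node, we give an exact answer. A factor independent of the network is achievable if and only if $r\ge 3f+1$ or the system matrix is similar to a signed permutation matrix. For $r=2f+1$ and a single oscillator with eigenvalue $\lambda$, $\lambda^4\ne1$, the worst-case factor is exponential in the number of nodes for all such filters that also commute with real scalings. These include the componentwise trimming of Mitra and Sundaram. We then show that dropping any one of the three restrictions on the filters restores a uniform bound with $2f+1$ parents. In particular, for a single oscillator, filtering amplitude and phase separately keeps the factor below $3.31$ on every such network.

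## 1 Introduction

In a large sensor network, most nodes learn about a dynamical process only through a long chain of intermediaries. When some intermediaries may be malicious, each node must filter what it hears before passing an estimate on. Mitra and Sundaram [1] showed how to do so for an arbitrary LTI system. They route each mode along a mode estimation directed acyclic graph (MEDAG), in which every uninformed node has at least $2f+1$ parents. A node trims the received estimates component by component in real Jordan coordinates, and then applies the system matrix. Under this local-filtering based resilient estimation (LFRE) algorithm, all regular nodes recover the state asymptotically.

Convergence does not tell us how accurate a distant node is when the informed nodes are slightly wrong. For a constant scalar state there is no difficulty, since trimming never leaves the range of the regular values. For an oscillator, trimming returns a point of a box, the dynamics rotate the box, and the next node needs a larger one. We will see that one Byzantine node can thereby multiply a small bias by $1024$ in a network of 85 nodes, although the plant amplifies nothing. Would a better filter prevent this, and for which plants? The question is an adversarial counterpart of string stability [2].

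**Related Work:** The approach of [1] has been extended to mobile agents [3], time-varying graphs [4], and trusted or diverse nodes [5]. Noisy measurements of a static parameter are treated in [6]. To our knowledge, this literature does not determine when the error can be bounded independently of the network.

The growth of rotated boxes is the wrapping effect of interval analysis [7]. Time-varying coordinates are a known remedy for interval observers [8], and have been used for resilient synchronization of weakly stable systems [9]. In Byzantine vector agreement, staying within the convex hull of the regular inputs is governed by Helly's theorem [10], or more generally by Helly numbers [11]. Relaxations based on enclosing balls are studied in [12]. These agreement results prescribe the set in which an output must lie. Here no set is prescribed: errors may occupy any bounded set, convex or not, and the set may differ from node to node.

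Our geometric argument is inspired by Szőkefalvi-Nagy's theorem [13] that parallelotopes are the only convex bodies whose translates have Helly number two, and by its treatment through positively dependent normals [14]. We prove what we need directly.

**Contributions:** First, in Section 3, we establish limitations of memoryless time-invariant filters. If $r\le3f$ and the system matrix is not similar to a signed permutation matrix, no choice of translation-equivariant filters gives a uniform error bound. For $r=2f+1$, we add two results. Equivariance need not be assumed if the plant is controllable through a known input. For one oscillator and filters that also commute with scalings, the amplification is exponential in the network size.

Second, in Sections 4 and 5, we give observers with uniform bounds. One of them is memoryless and time-invariant, exchanges only state estimates, and needs no more redundancy than a MEDAG provides.

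Third, Section 6 combines these results into an exact characterization, and Section 7 determines the worst-case growth rate of LFRE for an oscillator when $r=2f+1$.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbb B(z,\rho)$ for an open ball. A signed permutation matrix has exactly one nonzero entry, equal to $\pm1$, in each row and column. For at least $2f+1$ vectors, $\operatorname{med}$ returns the $(f+1)$-th smallest value of each component. If all but $f$ values of a component lie in an interval, then so does this value. We identify $\mathbb R^2$ with $\mathbb C$ when convenient, and $\cdot$ is always the real inner product.

## 2 System and Attack Model

**System Model:** The plant is
$$x[k+1]=Ax[k],\qquad x[k]\in\mathbb R^n,\tag{1}$$
with $A$ orthogonal. Any group of modes with semisimple eigenvalues on the unit circle has this form in suitable coordinates. We take these modes to share their source nodes and their graph. Fix integers $f\ge1$ and $r\ge2f+1$.

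**Definition 1 ($r$-network).** An $r$-network is a finite directed acyclic graph in which each node either has no parents, and is called a *source*, or has exactly $r$ parents. The *level* $L_i$ of node $i$ is the length of a longest path ending at $i$. The *depth* $D$ is the largest level.

In the terminology of [1], an $r$-network is a MEDAG and is strongly $r$-robust with respect to its sources.

**Adversary Model:** As in [1], the adversarial set is $f$-local: every regular node has at most $f$ adversarial parents. Adversaries are omniscient and may send different values to different nodes.

**Observer Model:** Each regular node $i$ transmits its estimate $\hat x_i[k]$, whose error is $e_i[k]=\hat x_i[k]-x[k]$. Sources compute their estimates from measurements, and we treat their errors as arbitrary bounded inputs. For instance, a source that measures $y[k]=x[k]+\text{noise}$ and sets $\hat x_i[k+1]=Ay[k]$ can have any bounded error sequence. A non-source node receives an $r$-tuple $u_i[k]$ of messages.

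**Definition 2 (Static and equivariant observers).** An observer is *static* if every regular non-source node uses
$$\hat x_i[k+1]=AF_i(u_i[k])\tag{2}$$
for some map $F_i:(\mathbb R^n)^r\to\mathbb R^n$, called its *filter*. It is *equivariant* if, in addition, $F_i(u+z)=F_i(u)+z$ for all $z\in\mathbb R^n$, where $z$ is added to every entry of $u$.

A static filter is thus time-invariant and memoryless. In particular, it does not use the node's own previous estimate. It may be discontinuous, and may be designed with full knowledge of the network. From (2),
$$e_i[k+1]=A\big(F_i(u_i[k])-x[k]\big).\tag{3}$$
Equivariance says that these error dynamics do not depend on the state. It holds for LFRE with fixed weights, and for the usual alternatives to trimming, such as geometric medians.

**Definition 3 (Gain).** A *$\delta$-execution* is a run with any initial conditions and any $f$-local attack, in which the errors of the regular sources always have norm at most $\delta$. The *gain* of an observer is the least $\Gamma\in[1,\infty]$ such that $\|e_i[k]\|\le\Gamma\delta$ for all $\delta\ge0$, all $\delta$-executions, all regular $i$, and all $k\ge L_i$.

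For a static observer and $k\ge L_i$, the error $e_i[k]$ is determined by the states, source errors and adversarial messages in the window $[k-L_i,k]$. Finite gain therefore implies that all errors vanish asymptotically when the source errors do. Moreover, only the ancestors of $i$ matter. When constructing an attack on $i$, we may declare all other nodes adversarial, so that $f$-locality needs checking only at $i$ and its ancestors.

**Problem 1.** For which $(A,r,f)$ is there a constant $\Gamma$ such that every $r$-network admits an observer with gain at most $\Gamma$?

## 3 Fundamental Limitations of Static Observers

We begin with the central impossibility result.

**Theorem 1.** *Let $2f+1\le r\le3f$, and suppose $A$ is not similar to a signed permutation matrix. For every $\Gamma<\infty$, there is an $r$-network on which every static equivariant observer has gain greater than $\Gamma$.*

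The idea is that any filter with at most $3f$ inputs can be made to enlarge the set of possible errors. A compactness argument makes the enlargement uniform, so that it can be repeated. We need three lemmas, none of which uses equivariance.

### 3.1 Preliminaries

**Lemma 1.** *For a static observer with finite gain, the following hold.*

*(i) $F_i(u)=z$ whenever at least $r-f$ entries of $u$ equal $z$.*

*(ii) For any node $i$, vector $z$, time $k$ and state trajectory, some attack-free $\|z\|$-execution has $e_i[k]=z$.*

*Proof.* (i) Let the at most $f$ parents with entries different from $z$ be the adversaries. Take a $0$-execution with $x[k]=z$ for some $k\ge D$. The regular parents send $z$, so the adversaries can arrange $u_i[k]=u$. Since $e_i[k+1]=0$, equation (3) gives the claim.

(ii) Give every node the error $A^{t-k}z$ at time $t$. By (i), this is consistent with (3). ∎

Let $U$ be an open set. A unit vector $\ell$ is a *contact normal* of $U$ if $\mathbb B(q-\rho\ell,\rho)\subseteq U$ for some $q\notin U$ and $\rho>0$. The inclusion persists when $\rho$ is decreased.

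**Lemma 2.** *Let $U$ be nonempty, bounded and open, with $AU=U$. If $A$ is not similar to a signed permutation matrix, then $U$ has contact normals $\ell_0,\dots,\ell_m$, with $m\ge2$, such that $\ell_1,\dots,\ell_m$ are linearly independent and $-\ell_0$ is a combination of them with positive coefficients.*

*Proof.* Let $\mathcal N$ be the set of contact normals, and fix $v\neq0$. Take a closed ball in $U$ with center $z$ and radius $\rho_0$. At time $t\ge0$, move its center to $z+tv$ and shrink its radius to $\rho(t)=\rho_0e^{-t}$. Let $t^*>0$ be the first time it meets the complement of $U$, say at $q$. Then $\ell=(q-z-t^*v)/\rho(t^*)$ belongs to $\mathcal N$.

The function $\|q-z-tv\|-\rho(t)$ is positive before $t^*$ and zero at $t^*$. Its derivative there, $-\ell\cdot v+\rho(t^*)$, is thus nonpositive, and $\ell\cdot v>0$. Since $v$ was arbitrary, $\mathcal N$ lies in no closed half-space through the origin. Hence its nonnegative combinations fill $\mathbb R^n$.

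Suppose the conclusion fails. For $\ell\in\mathcal N$, Carathéodory's theorem for cones writes $-\ell$ as a positive combination of linearly independent members of $\mathcal N$. This combination must have a single term, so $\mathcal N=-\mathcal N$. Choose a basis within $\mathcal N$. A member of $\mathcal N$ with two or more nonzero coordinates would, after sign changes, give the conclusion. Thus $\mathcal N$ consists of the basis vectors and their negatives. Since $A\mathcal N=\mathcal N$, the matrix of $A$ in this basis is a signed permutation, a contradiction. ∎

### 3.2 Enlarging the set of possible errors

Assume the hypotheses of Theorem 1, and fix $\Gamma\ge1$. Let $g=r-2f$, so that $1\le g\le f$. Let $\omega$ be the volume of $\mathbb B(0,\Gamma)$.

Consider a static observer with gain at most $\Gamma$. Let $K_i$ be the set of values that $e_i[k]$ takes in $1$-executions in which $i$ is regular. This set is the same for all $k\ge L_i$. Put
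$$\varphi_i(z)=\operatorname{dist}(z,\mathbb R^n\setminus K_i).$$
By Lemma 1(ii) and the gain bound, $\varphi_i$ belongs to
$$\Phi=\{\varphi:\mathbb R^n\to[0,\Gamma]\ \mid\ \varphi\text{ is 1-Lipschitz},\ \varphi(0)\ge1,\ \varphi=0\text{ outside }\mathbb B(0,\Gamma)\}.$$
By the Arzelà–Ascoli theorem, $\Phi$ is compact in the supremum norm. We measure the size of $K_i$ by $\int\varphi_i$, which is at most $\Gamma\omega$.

A *gadget* consists of the following new nodes, attached to $p=r(f+gr)$ distinct existing nodes called its *terminals*.

- The *output* $o$ has $r$ parents, called *switches*.
- Each switch has as parents $f$ terminals, $g$ *delay nodes*, and $f$ new sources, all private to that switch.
- Each delay node has $r$ private terminals as parents.

The error $e_o[k+1]$ depends on each terminal at one *reading time*, either $k-1$ or $k-2$. We call the terminals *free over* a set $W$ if, for large $k$, any state $x[k]$ and any terminal errors at the reading times can be realized together, with all terminals regular:

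(a) in a $1$-execution, if these errors lie in $W$;

(b) in a $\delta$-execution, if these errors have norm at most $\delta$.

**Lemma 3.** *For each $\varphi\in\Phi$ there is $\varepsilon=\varepsilon(\varphi)\in(0,1/2)$ with the following property. For any static observer with gain at most $\Gamma$, if the terminals of a gadget are free over $W=\{\varphi>2\varepsilon\}$, then*
$$\int\varphi_o\ge\int\varphi+2\varepsilon\omega.$$

*Proof.* Make the new sources adversarial, and let $z\in W$. If the $f$ terminals of a switch have error $z$ and its adversaries copy their message, then $2f\ge r-f$ inputs agree. By Lemma 1(i), the switch has error $Az$ at time $k$. If instead the terminals of its delay nodes have error $z$ and the adversaries copy the delay nodes, then $g+f=r-f$ inputs agree, and the switch has error $A^2z$.

The switches can therefore be given independent errors in $AW\cup A^2W$. Giving them all the same error shows that $K_o\supseteq A^2W\cup A^3W$. By the Lipschitz property,
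$$\varphi_o\ge\psi-2\varepsilon,\qquad\text{where }\psi=\max(\varphi\circ A^{-2},\varphi\circ A^{-3}).\tag{4}$$

*Case 1: $\varphi\circ A\ne\varphi$.* Then $\psi$ is the maximum of two distinct continuous functions, each with integral $\int\varphi$. Hence $\int\psi>\int\varphi$. It suffices to take $4\varepsilon\omega\le\int\psi-\int\varphi$ and integrate (4) over $\mathbb B(0,\Gamma)$.

*Case 2: $\varphi\circ A=\varphi$.* Now $\psi=\varphi$ and $AW=W$. Apply Lemma 2 to $U=\{\varphi>0\}$. We obtain contact normals $\ell_j$, with points $q_j\notin U$ and a common radius $\rho$, and positive multiples $h_j$ of $\ell_j$ such that $\sum_{j=0}^mh_j=0$.

Since $h_1,\dots,h_m$ are independent, we can choose $w_0,w_1,w_2$ with
$$h_j\cdot w_t=\begin{cases}2,&j=t,\\-1,&j\le2,\ j\ne t,\\0,&j\ge3.\end{cases}$$
(The equations for $j=0$ follow from the others.) Put $\gamma_j=-1$ for $j\le2$ and $\gamma_j=0$ otherwise. For every $y$, we have $\sum_j(h_j\cdot y-\gamma_j)=3$. For every $j$, at least two values of $t$ satisfy $h_j\cdot w_t=\gamma_j$. Hence, with $c=3/((m+1)\max_j\|h_j\|)$,
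$$\text{every }y\text{ admits an index }j\text{ with }\ell_j\cdot(y-w_t)\ge c\text{ for two values of }t.\tag{5}$$

Define
$$R=(\Gamma+1)\max_t\|w_t\|+c,\qquad\alpha=\frac{\rho c}{R^2},\qquad2\eta=\rho-\rho\sqrt{1-c^2/R^2}.$$
Let $Z\subset U$ be the union of the closed balls with centers $q_j-\rho\ell_j$ and radius $\rho-\eta$. Choose $\varepsilon$ so that
$$2\varepsilon<\min_Z\varphi,\qquad4\varepsilon\omega\le\tfrac\eta2\operatorname{vol}\mathbb B(0,\eta/4).$$
None of these choices depends on the observer, and $Z\subseteq W$.

Split the switches into groups $0,1,2$ of sizes $f,f,g$. Let $u$ be the tuple with $\alpha w_t$ in the positions of group $t$, and put $y=F_o(u)/\alpha$. By (b), the output can receive $u$ with $x[k]=0$ and $\delta=\alpha\max_t\|w_t\|$. The gain bound yields $\|y\|\le\Gamma\max_t\|w_t\|$, so $\|y-w_t\|\le R$ for all $t$.

Take $j$ as in (5). For the two corresponding values of $t$,
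$$\|\rho\ell_j+\alpha(w_t-y)\|^2\le\rho^2-2\alpha\rho c+\alpha^2R^2=(\rho-2\eta)^2.$$
For any $\xi$ with $\|\xi\|<\eta$, the points $z_t=q_j+\xi+\alpha(w_t-y)$ thus lie in $Z$.

Use (a) to give these two groups the errors $z_t$, with $x[k]=\alpha y-q_j-\xi$. Their messages are then $\alpha w_t$. Make the third group adversarial, and let it send its entries of $u$. The output receives exactly $u$, so (3) gives $e_o[k+1]=A(q_j+\xi)$. Consequently $\mathbb B(Aq_j,\eta)\subseteq K_o$.

Since $\varphi(Aq_j)=0$, we have $\varphi_o-\varphi\ge\eta/2$ on $\mathbb B(Aq_j,\eta/4)$. Using (4) on the rest of $\mathbb B(0,\Gamma)$ gives $\int\varphi_o-\int\varphi\ge4\varepsilon\omega-2\varepsilon\omega$. ∎

*Proof of Theorem 1.* Cover $\Phi$ by finitely many open balls, say $M$, where a ball centered at $\varphi$ has radius $\varepsilon(\varphi)$. Let $\varepsilon_*>0$ be the smallest of these radii. We construct networks $\mathcal G_m$ such that every static equivariant observer on $\mathcal G_m$ with gain at most $\Gamma$ has a node $i$ with
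$$\int\varphi_i\ge m\varepsilon_*\omega.\tag{6}$$
For $m>\Gamma/\varepsilon_*$, no such observer can exist.

Let $\mathcal G_0$ be a single source. To form $\mathcal G_{m+1}$, take $pM$ disjoint copies of $\mathcal G_m$. Attach a separate gadget to every ordered $p$-tuple of nodes from distinct copies.

An observer with gain at most $\Gamma$ on $\mathcal G_{m+1}$ has gain at most $\Gamma$ on each copy. Each copy thus contains a node satisfying (6). By the pigeonhole principle, $p$ of these nodes have their functions $\varphi_i$ in one ball of the cover, with center $\varphi$ and radius $\varepsilon$. For each of them, $K_i\supseteq\{\varphi>\varepsilon\}$.

The copies are disjoint, and by equivariance the errors do not depend on the state. Executions on the $p$ copies can therefore be combined, with any value of $x[k]$. Together with Lemma 1(ii), this shows that the $p$ nodes are free over $\{\varphi>2\varepsilon\}$. Lemma 3, applied to their gadget, gives
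$$\int\varphi_o\ge\int\varphi+2\varepsilon\omega\ge\int\varphi_i+\varepsilon\omega\ge(m+1)\varepsilon_*\omega.\qquad∎$$

### 3.3 Driven plants and exponential growth

Equivariance was used only to combine executions. A controllable input can serve the same purpose.

**Theorem 2.** *Let $r=2f+1$, and suppose $A$ is not similar to a signed permutation matrix. Add a known input term $Bv[k]$ to the right sides of (1) and (2), with $(A,B)$ controllable, and let executions range over all inputs. For every $\Gamma<\infty$, there is an $r$-network on which every static observer, equivariant or not, has gain greater than $\Gamma$.*

The proof is in Appendix A. The networks in Theorems 1 and 2 are very large, and these results give no rate. For a single oscillator, the next result shows that the growth is exponential in the number of nodes.

**Theorem 3.** *Let $r=2f+1$, and let $A$ be multiplication by $\lambda\in\mathbb C$, where $|\lambda|=1$ and $\lambda^4\ne1$. There is an integer $s=s(\lambda,f)$ such that, for every $m\ge1$, some $r$-network with $2f+1+ms$ nodes has the following property. Every static observer whose filters satisfy*
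$$F_i(\alpha u+z)=\alpha F_i(u)+z\qquad(\alpha\in\mathbb R,\ z\in\mathbb C)\tag{7}$$
*has gain at least $1.02^m$.*

The proof is in Appendix B.

## 4 Resilient Estimation with Uniformly Bounded Gain

We now describe five observers. The first two are static and equivariant, and cover the cases excluded from Theorem 1. Each of the other three gives up one restriction on the filters. Throughout, decompose $\mathbb R^n$ into mutually orthogonal $A$-invariant lines and planes, with $A$ acting as a rotation on each plane. We call these *blocks*.

### 4.1 Static equivariant filters

**(F1) Signed permutations.** If $A=TPT^{-1}$ for a signed permutation matrix $P$, use $F(u)=T\operatorname{med}(T^{-1}u)$.

**(F2) At least $3f+1$ parents.** In each block, intersect the convex hulls of all subfamilies of $r-f$ messages, and return the point of the intersection nearest to the first message. This is the safe area of [10], applied block by block. Any three subfamilies share an index, so the intersection is nonempty by Helly's theorem.

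### 4.2 Observers that need only $2f+1$ parents

**(F3) A common time index.** Following the rotating coordinates of [8, 9], use
$$\hat x_i[k+1]=A^{k+1}\operatorname{med}(A^{-k}u_i[k]).$$

**(F4) Memory.** Let $u_{ij}$ be the message from parent $j$. A node that knows its own level and those of its parents uses
$$\hat x_i[k]=A^{L_i}\operatorname{med}_j\big(A^{-L_j}u_{ij}[k-L_i+L_j]\big).$$
This rule is causal and time-invariant, and its error dynamics do not depend on the state.

**(F5) Amplitude and phase.** Keep only the first $2f+1$ messages. On a line, use $\operatorname{med}$. On a plane, view the messages as complex numbers. Call a closed arc of the unit circle *heavy* if it is shorter than $2\pi/3$ and contains the phases of at least $f+1$ nonzero messages. If no arc is heavy, return $0$. Otherwise, return the number whose modulus is the median of the moduli, and whose phase is the midpoint of the intersection of all heavy arcs.

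This intersection is a nonempty arc. Indeed, any two heavy arcs share a message. All of them therefore lie within distance $2\pi/3$ of one fixed heavy arc, and so miss a common point of the circle. Cutting there turns them into pairwise intersecting compact intervals, which have a common point.

Filter (F5) is static, and uses no knowledge of the network, the time, or $\delta$. It is not equivariant, because it singles out the origin.

## 5 Analysis of the Resilient Estimation Strategies

**Theorem 4.** *On every $r$-network with $r\ge2f+1$, the following bounds hold for the plant (1).*

*(i) If $A=TPT^{-1}$ as in (F1), then (F1) has gain at most $\sqrt n\,\|T\|\|T^{-1}\|$.*

*(ii) If $r\ge3f+1$, then (F2) has gain at most $\sqrt n$.*

*(iii) Observers (F3) and (F4) have gain at most $\sqrt n$.*

*(iv) Filter (F5) has gain at most $(1+4/\sqrt3)\sqrt n$. For a single oscillator, its gain is at most $1+4/\sqrt3<3.31$.*

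*Proof.* In each case we use induction on the level, for regular $i$ and $k\ge L_i$.

(i) The bound $\|T^{-1}e_i[k]\|_\infty\le\|T^{-1}\|\delta$ holds at the sources, and is preserved by $\operatorname{med}$ and by $P$.

(ii) In each block, the output lies in the convex hull of $r-f$ regular messages. Hence the error in each block has norm at most $\delta$.

(iii) The bound $\|A^{-k}e_i[k]\|_\infty\le\delta$ is preserved by (F3). The bound $\|A^{-L_i}e_i[k]\|_\infty\le\delta$ is preserved by (F4).

(iv) On lines, the error stays at most $\delta$. On a plane with eigenvalue $\lambda$, define
$$Q(x)=\begin{cases}\{z:|z|\le|x|+\delta\},&|x|\le2\delta/\sqrt3,\\[2pt]\{z:\big||z|-|x|\big|\le\delta,\ |\arg(z/x)|\le\arcsin(\delta/|x|)\},&\text{otherwise.}\end{cases}$$
This set contains the closed disc of radius $\delta$ about $x$, and $\lambda Q(x)=Q(\lambda x)$.

Suppose $f+1$ of the $2f+1$ messages lie in $Q(x)$. In the first case, the output has modulus at most $|x|+\delta$. In the second case, the median modulus is within $\delta$ of $|x|$. The arc defining $Q(x)$ is then heavy, since $\arcsin(\delta/|x|)<\pi/3$, so it contains the output phase. In both cases the output lies in $Q(x)$.

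By induction, $\hat x_i[k]\in Q(x[k])$ in this block. A point of $Q(x)$ is within $2|x|+\delta\le(1+4/\sqrt3)\delta$ of $x$ in the first case. In the second, it is within $\delta+|x|\arcsin(\delta/|x|)\le(1+\pi/2)\delta$. Summing squares over the blocks completes the proof. ∎

**Remark 1.** Filter (F5) succeeds because the shape of its error set rotates with the state, which thus acts as a common clock. Theorem 2 shows that, for $r=2f+1$, no static filter can keep this advantage once the plant is driven by a controllable input.

## 6 Feasible Systems and Networks

We can now settle Problem 1.

**Theorem 5.** *Consider the plant (1) with $A$ orthogonal, $f\ge1$ and $r\ge2f+1$. Static equivariant observers can achieve a gain bounded uniformly over all $r$-networks if and only if at least one of the following holds:*

*(i) $r\ge3f+1$;*

*(ii) $A$ is similar to a signed permutation matrix.*

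*If time variation, memory, or non-equivariant filters are allowed, a uniform bound is always achievable.*

*Proof.* Combine Theorems 1 and 4. ∎

Condition (ii) can be read from the spectrum. It holds exactly when the characteristic polynomial of $A$ is a product of factors $z^m\pm1$. Indeed, a signed cycle of length $m$ has such a characteristic polynomial, and orthogonal matrices with equal characteristic polynomials are similar. For a single oscillator, (ii) means $\lambda^4=1$.

**Remark 2.** The threshold in (i) does not depend on $n$, because $A$ splits into planes. It is also unrelated to the $(3f+1)$-robustness required in [1], which compensates for silent adversaries while the MEDAG is being built.

## 7 Examples

We first quantify the behavior of LFRE. For $r=2f+1$, its filter is $\operatorname{med}$ in real Jordan coordinates.

**Proposition 1.** *Let $r=2f+1$, let $A$ be a planar rotation by $\theta\notin\frac\pi2\mathbb Z$, and put $\kappa=|\cos\theta|+|\sin\theta|$. On any $r$-network of depth $D$, LFRE has gain at most $\sqrt2\,\kappa^D$. For each $D\ge1$, its gain is at least $\kappa^D$ on some $r$-network of depth $D$ with $4D+2f+3$ nodes, under an attack with only $f$ adversaries in total.*

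*Proof.* The upper bound holds because $A$ has induced $\infty$-norm $\kappa$.

For the lower bound, take nodes $(m,c)$ with $0\le m\le D$ and $c\in\{\pm1\}^2$. Add $f$ adversarial sources and $f-1$ exact sources. Node $(0,c)$ is a source with constant error $Ac$.

For each $c$, choose $c',c''\in\{\pm1\}^2$ with $(Ac')_1=\kappa c_1$ and $(Ac'')_2=\kappa c_2$. These are distinct, since $\|Ac'\|^2=2<2\kappa^2$. The parents of $(m+1,c)$ are $(m,c')$, $(m,c'')$ and the $2f-1$ added sources. The adversaries send this node $x[k]+\kappa^{m+1}c$.

If each node $(m,c)$ has error $\kappa^mAc$, then $f+1$ inputs of $(m+1,c)$ agree with the adversarial message in each component. Its error is therefore $\kappa^{m+1}Ac$, and the claim follows by induction. ∎

Taking $f=1$, $\theta=\pi/4$ and $D=20$ gives the factor $1024$ on 85 nodes mentioned in the introduction. On the same network, (F5) keeps the factor below $3.31$.

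**Remark 3.** Greater robustness of the communication graph does not protect the scheme of [1]. For any $R\ge2f+1$, add $D+2$ layers of $R$ nodes, the first consisting of sources, with all edges from each layer to the next. Let the last layer transmit to every non-source node of the example. The resulting graph is strongly $R$-robust. Yet the MEDAG construction of [1], run without attack, fixes the original parents before the new layers respond. The attack above then applies unchanged.

Finally, let $A$ be the cyclic shift of three coordinates. Its real Jordan form consists of a constant mode and a rotation by $2\pi/3$. With $r=2f+1$, LFRE can have gain at least $((1+\sqrt3)/2)^D$. Taking medians in the original coordinates gives gain at most $\sqrt3$, by Theorem 4(i). If the constant mode is removed, Theorem 3 applies, and no filter satisfying (7) avoids exponential growth. Thus adding a mode to a plant can make it easier to estimate under attack.

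## 8 Conclusions

For plants with an orthogonal system matrix, we determined when Byzantine nodes can amplify errors without bound as an acyclic network grows. With static equivariant filters, a uniform bound requires either $3f+1$ parents or a system matrix similar to a signed permutation. With $2f+1$ parents, a uniform bound can still be obtained from a time index, from memory, or by filtering amplitude and phase.

Our lower bounds concern worst-case networks, and give an explicit rate only for a single oscillator with $r=2f+1$. The rate in higher dimensions remains open. So does the case of filters whose only memory is the node's own previous estimate.

## Appendix A: Proof of Theorem 2

Equation (3) still holds. Define $K_i$ by allowing all inputs. Lemmas 1–3 then hold with the same proofs, so only the induction step of Theorem 1 needs to change. The difficulty is that different copies of $\mathcal G_m$ may need different state trajectories to produce their errors. We let them act at different times.

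A *relay* has one designated parent and $2f$ new sources as its other parents. If $f$ of these sources are adversarial and copy the designated parent, then $f+1=r-f$ inputs agree. By Lemma 1(i), the relay turns an error $z$ into $Az$, whatever the state.

Let $D$ be the depth of $\mathcal G_m$. The powers of an orthogonal matrix return arbitrarily close to $I$ infinitely often. We can thus choose integers $0=d_0<d_1<\dots<d_p$ with
$$d_s-d_{s-1}\ge D+n+1,\qquad\Gamma\|A^{d_s}-I\|<\varepsilon_*\qquad(1\le s\le p).$$
In forming $\mathcal G_{m+1}$, append a new chain of $d_s$ relays to the $s$-th node of each tuple. Use the ends of these chains as the terminals of the gadget.

As before, we find $p$ nodes satisfying (6) whose functions $\varphi_i$ lie within $\varepsilon$ of a common center $\varphi$. Suppose the $s$-th terminal must have error $z\in\{\varphi>2\varepsilon\}$ at its reading time $\tau_s\in\{k-1,k-2\}$. Since $\|z\|\le\Gamma$, we have $\varphi(A^{-d_s}z)>\varepsilon$. Hence $A^{-d_s}z$ belongs to the set $K_i$ of the $s$-th node.

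Producing this error at time $\tau_s-d_s$ constrains the state only during $[\tau_s-d_s-D,\ \tau_s-d_s]$. These windows are at least $n$ steps apart from each other and from time $k$. By controllability, one input realizes all the required trajectory segments, together with any prescribed $x[k]$. This proves condition (a) of freeness. Condition (b) follows from Lemma 1(ii), which holds along every trajectory.

Lemma 3 now gives (6) for $m+1$, as in the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 3

We may assume the gain is finite, so that Lemma 1(i) applies. Choose $\sigma\in\{\pm1\}$ so that $\mu=\sigma\lambda$ has multiplicative order at least five, possibly infinite. We can take $\sigma=-1$ if $\lambda$ has order three, and $\sigma=1$ otherwise.

**Geometry.** There are positive integers $a,b$ such that
$$\chi=\arg\mu^a\in[102^\circ,147^\circ],\qquad2\beta=\arg\mu^b\in[36^\circ,72^\circ].$$
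For $\chi$, orders $5,6,7$ give $144^\circ,120^\circ,720^\circ/7$, and for higher orders the powers meet every closed arc of length $45^\circ$. For $2\beta$, an order $q\le10$ gives $360^\circ/q$, and for higher orders the powers meet every closed arc of length $36^\circ$.

For $t=0,1,2$, let chord $t$ join $\mu^{ta}$ to $\mu^{ta+b}$. It has length $2\sin\beta$ and lies on the line $\ell_t\cdot z=\cos\beta$, where $\ell_t=\mu^{ta}e^{\mathrm i\beta}$.

The set $\{z:\ell_t\cdot z\ge-1,\ t=0,1,2\}$ is an isosceles triangle with base angles $180^\circ-\chi$. Let $S$ be its area, $s_t$ the length of its side with inner normal $\ell_t$, and $w_t$ the opposite vertex. Let $H_t$ be the map $z\mapsto\alpha_tz+z_t$, with $\alpha_t=2\sin\beta/s_t$, that carries side $t$ onto chord $t$.

Every $y\in\mathbb C$ satisfies $\sum_ts_t(\ell_t\cdot y+1)=2S$. Hence, for some $t$,
$$\frac{\ell_t\cdot y+1}{s_t}\ge\frac{2S}{s_0^2+s_1^2+s_2^2}=\frac{\tau}{3+\tau^2}\ge0.185,$$
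where $\tau=\tan(180^\circ-\chi)\in[0.649,4.705]$. For this $t$,
$$|H_t(y)|\ge\ell_t\cdot H_t(y)\ge\cos\beta+0.37\sin\beta\ge1.02.\tag{8}$$
The last inequality follows by concavity from its values at $\beta=18^\circ$ and $36^\circ$.

For $q\ne t$, the point $H_t(w_q)$ is an endpoint of chord $t$. Write it as $\mu^{j(q,t)}$, with $j(q,t)\in\{ta,ta+b\}$.

**The network.** There are $2f+1$ sources. Of these, $f$ are adversarial, $f$ are exact, and one has error $\sigma^k$ at time $k$. A *selector* has one or two designated parents, all $f$ adversarial sources as parents, and enough exact sources to bring its in-degree to $2f+1$.

Say that a node *carries* $z$ if its error is $\sigma^kz$ for all sufficiently large $k$. Suppose a designated parent carries $z$ and the adversarial sources copy its message. By Lemma 1(i), the selector then carries $\mu z$.

A *stage* with input node $P_0$ consists of:

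- selectors $P_1,\dots,P_{2a+b}$, where $P_j$ has designated parent $P_{j-1}$;
- three groups of selectors, of sizes $f,f,1$, where a member of group $q$ has as designated parents the nodes $P_{j(q,t)}$, $t\ne q$;
- an output node whose parents are these three groups.

A stage adds $s=2a+b+2f+2$ nodes. Connect $m$ stages in series, starting from the source that carries $1$.

**The attack.** Suppose $P_0$ carries $e\ne0$. Let the adversarial sources make $P_j$ carry $\mu^je$. Let $F$ be the filter of the output node, and let $w$ be the tuple with $w_q$ in the positions of group $q$. Define $y$ by $F(\mu e\,w)=\mu e\,y$, and choose $t$ as in (8).

For $q\ne t$, make group $q$ copy $P_{j(q,t)}$, so that its members carry $\mu e\,H_t(w_q)$. Make group $t$ adversarial, and let it send $x[k]+\sigma^k\mu e\,H_t(w_t)$.

The output node receives the image of the tuple $\mu e\,w$ under a real scaling and a translation. By (7), its filter returns $x[k]+\sigma^k\mu e\,H_t(y)$. It therefore carries $\mu^2e\,H_t(y)$, which has modulus at least $1.02\,|e|$.

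Each selector has exactly $f$ adversarial parents, and each output node has at most $f$. The attack is thus $f$-local. Applying it stage by stage produces a $1$-execution in which the last output has error of modulus at least $1.02^m$. ∎
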